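\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[page]{appendix}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark*}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\betamin}{\beta_{\min}}

\title{Best Subset Selection among Certified Supports:\\ Fixed-Design Error Bounds Free of the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

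\begin{document}
\maketitle

\begin{abstract}
We consider exact recovery of an $s$-sparse coefficient vector in Gaussian linear regression with an arbitrary fixed $n\times d$ design. Fedotov (2026) showed that best subset selection with known $s$ succeeds once the product of the sample size, the signal-to-noise ratio and the subset separability of the true support is of order $\ln d$. Under the same assumptions, we lower the required order to $\min\{\ln d,\,(n/s)\ln(es)\}$. The second term does not depend on $d$. This is achieved by minimizing the residual sum of squares only over subsets that satisfy an empirical version of the recovery condition, and it is provably out of reach for ordinary best subset selection. For $s\le d/2$, the same rate is attained when both $s$ and the noise level are unknown, with no requirement of the form $n\gtrsim s\ln(d/s)$. Our condition is minimax optimal up to a factor of at most $\min\{n/s,\ln(es)\}$. When separability is measured uniformly over supports, we remove this factor: for $n\ge4s$ and $d\ge2s$, the minimax rate is $\min\{\ln d,\,\ln s+n/s\}$.
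\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{eq:model}
Y=X\beta+W,\qquad W\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
in which $X\in\RR^{n\times d}$ is deterministic. We wish to identify $\cS\coloneqq\supp(\beta)$ from $(X,Y)$. Put $s\coloneqq|\cS|$ and $\betamin\coloneqq\min_{j\in\cS}|\beta_j|$. The best subset selector $\widehat\cS_{n,s}$ returns a set of $s$ columns with the smallest residual sum of squares.

Our starting point is Theorem 3.1 of \citet{fedotov}. There the design enters through one number, the subset separability $r_{\cS,n}$ recalled in \eqref{eq:r} below, which is an empirical counterpart of a parameter of \citet{wainwright}. Up to universal constants, the theorem states that the error probability of $\widehat\cS_{n,s}$ is exponentially small in $n\,r_{\cS,n}\betamin^2/\sigma^2$ provided that
\begin{equation}\label{eq:old}
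n\gtrsim\frac{\sigma^2}{\betamin^2}\cdot\frac{\ln d}{r_{\cS,n}}.
\end{equation}
Since \eqref{eq:old} has no term of order $\ln\binom ds$, it is informative even when $n\ll s\ln(d/s)$. This is the ultra-high-dimensional regime of \citet{verzelen}.

The factor $\ln d$ is shared by the other general guarantees we know of. \citet{shen} and \citet{guo} require a signal-dependent margin of this order and prove accompanying necessity results. \citet{roy} multiply $\ln d$ by geometric complexities of the design, which can be small for favorable designs. \citet{arias} obtain a condition of the form \eqref{eq:old} for exponential weights, with a smallest sparse eigenvalue in place of $r_{\cS,n}$. The recent criterion of \citet{zhang} requires a margin of order $\ln d+\ln n$. For Gaussian random designs, \citet{gao} show that best subset selection has optimal sample complexity. It is therefore natural to expect that \eqref{eq:old} cannot be improved without further assumptions.

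We show that it can. Under the assumptions of \citet{fedotov}, it suffices that
\begin{equation}\label{eq:new}
n\gtrsim\frac{\sigma^2}{\betamin^2}\cdot\frac1{r_{\cS,n}}\cdot\min\Big\{\ln d,\ \frac ns\ln(es)\Big\}.
\end{equation}
In particular, the support is recoverable whenever $r_{\cS,n}\betamin^2/\sigma^2\gtrsim\ln(es)/s$, however many covariates there are. Separability is a function of $X$ alone, so it can be evaluated for every candidate subset. We discard the candidates that violate \eqref{eq:new} when their own separability, fitted coefficients and residual variance are plugged in, and we return the best-fitting survivor. Some change of the selector is unavoidable, because $\widehat\cS_{n,s}$ needs the factor $\min\{\ln d,n\}$ on some designs. For $n=4s$ and $d\ge e^s$, the factor thus drops from $s$ to $\ln s$.

The same screening removes the need to know $s$. Existing guarantees for unknown sparsity use additional information or assumptions. The criterion of \citet{zhang} involves $\sigma$, and the penalty of \citet{gao} involves $\betamin$ and the separability. The adaptive procedures of \citet{ndaoud} are for random designs with $n\gtrsim s\ln(ed/s)$. The rule of \citet{kallummil} needs neither $s$ nor $\sigma$, but it relies on the success of orthogonal matching pursuit. For prediction under a fixed design, simultaneous adaptation to $s$ and $\sigma$ is impossible in ultra-high dimension \citep{verzelen}. In contrast, we obtain support recovery under \eqref{eq:new} at any fixed confidence level, as soon as $s\le d/2$ and $n-s$ exceeds a constant.

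Several ingredients are borrowed. Grouping competitors by their distance from $\cS$ follows \citet{wainwright} and \citet{fedotov}. Least squares under a lower bound on the nonzero coefficients appears in \citet{aeron}. Packing sparse sums into a ball is a standard route to lower bounds for superimposed codes \citep{furedi} and compressed sensing \citep{doba}, and \citet{verzelen} shows that nearly orthogonal designs cannot exist in ultra-high dimension. Our contribution is to turn this obstruction into a recovery guarantee. It limits the number of well-separated competitors near any given subset, and this also prevents such competitors from overfitting.

Section~\ref{sec:setup} defines the selectors. Section~\ref{sec:results} states the counting lemma, the error bounds and the lower bounds. Section~\ref{sec:random} draws consequences for random designs. The fixed-design results are proved in the appendices.

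\subsection*{Notation}

Throughout, $[d]=\{1,\dots,d\}$ and $\|\cdot\|$ is the Euclidean norm. For $\cT\subseteq[d]$, the matrix $X_\cT$ consists of the columns indexed by $\cT$, $\Pi_\cT$ is the orthogonal projector onto $\col(X_\cT)$, and $\Pi_\cT^\perp=I_n-\Pi_\cT$. The symbols $\gtrsim$ and $\lesssim$ hide universal constants. We assume $1\le s<\min\{n,d\}$. The case $s=n<d$ is degenerate, since $r_{\cS,n}>0$ then forces all inactive columns to vanish.

\section{Setup}\label{sec:setup}

For a subset $\cT$ of size $t$, where $1\le t<\min\{n,d\}$, the separability of \citet{fedotov} is
\begin{equation}\label{eq:r}
r_{\cT,n}\coloneqq\min_{\cC\colon|\cC|=t,\ \cC\ne\cT}\lambda_{\min}\Big(\frac1nX_{\cT\setminus\cC}^T\Pi_\cC^\perp X_{\cT\setminus\cC}\Big).
\end{equation}
We also use $r^*_{t,n}\coloneqq\min_{|\cT|=t}r_{\cT,n}$, the fixed-design analogue of the parameter of \citet{gao}. Our upper bounds come in two versions, each of which pairs a separability $\varrho_\cT$ with a complexity $H_t$:
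\begin{align*}
&\text{local:}&\varrho_\cT&=r_{\cT,n},&H_t&=H_t^{\rm loc}\coloneqq\min\Big\{\ln(ed),\ \frac nt\ln(et)\Big\};\\
&\text{uniform:}&\varrho_\cT&=r^*_{t,n},&H_t&=H_t^{\rm unif}\coloneqq\min\Big\{\ln(ed),\ \ln(en)+\frac nt\Big\}.
\end{align*}
A statement written with $\varrho_\cT$ and $H_t$ holds for either version. In both, $H_t$ is non-increasing in $t$ and $H_t\ge\ln(et)$.

For $y\in\RR^n$, let $\hat\beta^\cT(y)\in\RR^d$ be a least squares coefficient vector supported on $\cT$, and set
\[
R_\cT(y)\coloneqq\|\Pi_\cT^\perp y\|,\qquad g_\cT(y)\coloneqq\sqrt{n\varrho_\cT}\,\min_{j\in\cT}|\hat\beta^\cT_j(y)|.
\]
The argument is omitted when $y=Y$. The next lemma, proved in Appendix~\ref{app:sep}, contains all that we use about separability. By part (a), $X_\cT$ has full rank whenever $\varrho_\cT>0$, so $g_\cT$ is well defined.

\begin{lemma}\label{lem:sep}
Let $|\cT|=t$.
\begin{itemize}
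\item[(a)] If $\theta\in\RR^d$ has at most $t$ nonzero entries outside $\cT$, then $\|X\theta\|^2\ge n\,r_{\cT,n}\|\theta_\cJ\|^2$ for every $\cJ\subseteq\cT$ with $|\cJ|\le d-t$.
\item[(b)] If $|\cB|=t$, or if $|\cB|\le t\le d/2$, then for every $y\in\RR^n$,
\[
\|\Pi_\cT y-\Pi_\cB y\|^2\ge\|\Pi_\cB^\perp\Pi_\cT y\|^2\ge|\cT\setminus\cB|\cdot g_\cT(y)^2.
\]
\end{itemize}
\end{lemma}

Fix $K\coloneqq2\cdot10^5$; we have not tried to optimize constants. For $L\ge0$, we call a subset $\cT$ of size $t$ \emph{$L$-certified} if
\begin{equation}\label{eq:cert}
g_\cT^2>K\,(H_t+L)\cdot\frac{R_\cT^2}{n-t}.
\end{equation}
In the local version with $L=0$, this is condition \eqref{eq:new} with $\betamin$ and $\sigma^2$ replaced by their usual estimates in the model $\cT$. We study two selectors, with ties broken arbitrarily.
\begin{itemize}
\item If $s$ is known, $\widetilde\cS_{n,s}$ minimizes $R_\cT$ over the $0$-certified subsets of size $s$. If there are none, it equals $\widehat\cS_{n,s}$.
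\item If $s$ is unknown, fix $\delta\in(0,1)$ and put $L=\ln(10/\delta)$. Then $\widetilde\cS_n^{\,\delta}$ minimizes $R_\cT$ over the $L$-certified subsets of all sizes $1\le t\le\min\{d/2,\,n-2L\}$. If there are none, it is empty.
\end{itemize}
Neither selector uses $\sigma$ or $\betamin$, and the second has no penalty on the model size.

\section{Fixed-design error probability bounds}\label{sec:results}

A subset of size $s$ has $\binom sm\binom{d-s}m$ competitors that differ from it in $m$ elements, and this count is the origin of $\ln d$ in \eqref{eq:old}. Far fewer competitors can be both close to it and well separated. For $\cB\subseteq[d]$ and integers $t,m\ge1$, let $\fN_t(\cB,m)$ be the family of subsets $\cT$ of size $t$ with $\max\{|\cT\setminus\cB|,|\cB\setminus\cT|\}\le m$ for which some $\theta^\cT\in\RR^d$ supported on $\cT$ satisfies
\begin{equation}\label{eq:neighbor}
n\varrho_\cT\min_{j\in\cT}(\theta^\cT_j)^2\ge1
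\qquad\text{and}\qquad
\|\Pi_\cB^\perp X\theta^\cT\|^2\le m.
\end{equation}
This family depends only on the design. Its size is bounded in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Let $\bar t\coloneqq\max\{|\cB|,t\}<\min\{n,d\}$. For every design and every integer $1\le m\le n/(8H_{\bar t})$,
\[
|\fN_t(\cB,m)|\le\exp\{150\,m\,H_{\bar t}\}.
\]
\end{lemma}

A second difficulty is the variance estimate in \eqref{eq:cert}. When $n\ll t\ln(d/t)$, many subsets may nearly interpolate $Y$, which makes the right-hand side of \eqref{eq:cert} tiny. The next lemma shows that such subsets are still unlikely to be certified. It is derived from Lemma~\ref{lem:count} in Appendix~\ref{app:overfit}.

\begin{lemma}\label{lem:overfit}
For every design, every $\beta$ and every $1\le t<\min\{n,d\}$,
\[
\Pr\Big\{\text{some $0$-certified $\cT$ of size $t$ has }\frac{R_\cT^2}{n-t}\le\frac{\sigma^2}{16}\Big\}\le2e^{-(n-t)/2}.
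\]
\end{lemma}

These lemmas lead to our main results, which are proved in Appendix~\ref{app:main}. Put $c\coloneqq17K$.

\begin{theorem}[Known sparsity]\label{thm:known}
If $\varrho_\cS>0$ and
\begin{equation}\label{eq:cond}
n\ge c\cdot\frac{\sigma^2}{\betamin^2}\cdot\frac{H_s}{\varrho_\cS},
\end{equation}
then
\[
\Pr\{\widetilde\cS_{n,s}\ne\cS\}\le\exp\Big\{-\frac1{250}\cdot\frac{\betamin^2}{\sigma^2}\cdot\varrho_\cS\cdot n\Big\}.
\]
\end{theorem}

In the local version, $\varrho_\cS=r_{\cS,n}$ and \eqref{eq:cond} is \eqref{eq:new}. Nothing is then assumed about the separability of any subset other than $\cS$.

\begin{remark*}
In Theorem~\ref{thm:known}, the number $n$ inside $H_s$ may be replaced by $n'\coloneqq\min\{n,\rank(X)+1\}$. To do so, take an $n'\times n$ matrix $O$ with orthonormal rows whose span contains $\col(X)$, and apply the selector to $(OX,OY)$. These data follow \eqref{eq:model} with $n'$ rows. The product of the sample size and the separability is unchanged, because it depends only on $X^TX$.
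\end{remark*}

\begin{theorem}[Unknown sparsity]\label{thm:unknown}
Let $\delta\in(0,1)$, $s\le d/2$ and $\varrho_\cS>0$. If
\[
n\ge\max\Big\{s+2\ln\frac{10}\delta,\ \ c\cdot\frac{\sigma^2}{\betamin^2}\cdot\frac{H_s+\ln(10/\delta)}{\varrho_\cS}\Big\},
\]
then $\Pr\{\widetilde\cS_n^{\,\delta}\ne\cS\}\le\delta$.
\end{theorem}

The last theorem, proved in Appendix~\ref{app:lower}, shows how far these bounds are from optimal. It also shows that they cannot be obtained from ordinary best subset selection or from margin conditions. The selectors in parts (a) and (c) may use $s$ and $\sigma$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal constant $c'>0$ such that the following hold for all $n\ge4s$ and $d\ge2s$.
\begin{itemize}
\item[(a)] For some design, every selector errs with probability at least $1/4$ at some $\beta$ with support size $s$ and
\[
n\,r^*_{s,n}\,\betamin^2/\sigma^2\ge c'H_s^{\rm unif}.
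\]
\item[(b)] For some design and support $\cS$ with $r_{\cS,n}=r^*_{s,n}>0$, the selector $\widehat\cS_{n,s}$ errs with probability at least $1/2$ whenever
\[
n\,r_{\cS,n}\,\betamin^2/\sigma^2\le c'\min\{\ln d,n\}-16.
\]
\item[(c)] For some design, every selector errs with probability at least $1/4$ at some $\beta$ with support size $s$ and
\[
\min_{|\cC|=s,\ \cC\ne\cS}\frac{\|\Pi_\cC^\perp X\beta\|^2}{\sigma^2|\cS\setminus\cC|}\ge c'\min\{\ln d,n\}.
\]
\end{itemize}
\end{theorem}

Part (a) matches the uniform version of Theorem~\ref{thm:known}. Since $\ln n\le\ln s+n/s$, the minimax rate under uniform separability is $\min\{\ln d,\ \ln s+n/s\}$. By Theorem~\ref{thm:unknown}, the rate is the same when $s$ and $\sigma$ are unknown, for fixed $\delta$ and $n-s\ge2\ln(10/\delta)$.

Since $r_{\cS,n}\ge r^*_{s,n}$, part (a) also applies to the local version. There our bounds differ by the ratio $H_s^{\rm loc}/H_s^{\rm unif}\le\min\{n/s,\ln(es)\}$. They match in order if $n\lesssim s$, if $s$ is bounded, or if $\ln d\lesssim\ln s+n/s$. In the last case \eqref{eq:old} is already optimal, so an improvement in order is possible only when $d$ is superpolynomial in $n$ and $n\ll s\ln d$. We have not closed the gap in the remaining range.

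The quantity in part (c) is the identifiability margin of \citet{guo}, multiplied by $n/\sigma^2$. Thus no selector attains our rate under a margin condition alone. The gain comes from a property of \eqref{eq:r} that the margin lacks: by Lemma~\ref{lem:sep}(a), each active column stays separated from the others even after $s$ inactive columns are added.

Finally, the improvement concerns the order of the sufficient condition. Our numerical constants are much larger than the constant $4(3+\sqrt5)$ of \citet{fedotov}, and our selectors, like $\widehat\cS_{n,s}$, are defined by exhaustive search.

\section{Implications for random designs}\label{sec:random}

\subsection{Conditioning on the design}

Let $X$ be random and independent of $W$, and let $\underline r>0$ satisfy
\[
\underline r\cdot\frac{\betamin^2}{\sigma^2}\ge c\cdot\frac{\ln(es)}s.
\]
As in \citet[Section 4.1]{fedotov}, we condition on $X$. The local version of Theorem~\ref{thm:known} gives
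\[
\Pr\{\widetilde\cS_{n,s}\ne\cS\}\le\exp\Big\{-\frac{n\,\underline r\,\betamin^2}{250\,\sigma^2}\Big\}+\Pr\{r_{\cS,n}<\underline r\}.
\]
The ambient dimension now enters only through the lower tail of $r_{\cS,n}$.

\subsection{Latent-factor designs}

In the latent-factor model of \citet[Section 4.2]{fedotov}, this tail does not depend on $d$ either. There $X_\cS=ZA+\tau U$ and $X_{\cS^c}=ZB$, where $Z\in\RR^{n\times v}$ and $U\in\RR^{n\times s}$ are independent standard Gaussian matrices, $A$ and $B$ are deterministic, and $\tau>0$.

Suppose that $n\ge\max\{2v,16s\}$, and let $P$ project onto $\col(Z)^\perp$. Then $PX\theta=\tau PU\theta_\cS$ for every $\theta$, so $n\,r_{\cS,n}\ge\tau^2\sigma_{\min}(PU)^2$. By (G4) in Appendix~\ref{app:aux}, with probability at least $1-e^{-n/50}$,
\[
\sigma_{\min}(PU)\ge\sqrt{n-v}-\sqrt s-\sqrt n/5\ge\sqrt n/4.
\]
Moreover, $\rank(X)\le s+v$. The rank-reduced selector of the remark after Theorem~\ref{thm:known} therefore errs with probability at most $\exp\{-n\tau^2\betamin^2/(4000\sigma^2)\}+e^{-n/50}$ whenever
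\[
n\ge16c\cdot\frac{\sigma^2}{\tau^2\betamin^2}\cdot\Big(2+\frac vs\Big)\ln(es).
\]
Condition \eqref{eq:old} has $\ln d$ in place of $(2+v/s)\ln(es)$. If $v\lesssim s$, our factor is of order $\ln(es)$ for any number of inactive covariates.

\section{Conclusion}

Subset separability can be used to build a selector as well as to analyze one. Restricting least squares to certified subsets caps the influence of the ambient dimension and removes the need to know the sparsity level. The resulting rate is minimax optimal under uniform separability. It remains open whether $(n/s)\ln(es)$ can be replaced by $\ln s+n/s$ when only the true support is assumed to be separated.

\newpage
\begin{appendices}

\section{Additional notation}

Our selectors are invariant under rescaling of $Y$, and all conditions involve $\beta$ only through $\beta/\sigma$. We therefore take $\sigma=1$ in the proofs. We write $\mu\coloneqq X\beta$ and $\Lambda\coloneqq n\varrho_\cS\betamin^2$. The labels (G1)--(G7) refer to the standard facts in Appendix~\ref{app:aux}.

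\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

(a) Let $h=\min\{t,d-t\}\ge1$. Both $\cJ$ and $\supp(\theta)\setminus\cT$ have at most $h$ elements. Enlarge them to sets $\cJ'\subseteq\cT$ and $\cU\subseteq[d]\setminus\cT$ of size $h$, and put $\cC=(\cT\setminus\cJ')\cup\cU$. Then $|\cC|=t$, $\cT\setminus\cC=\cJ'$ and $\supp(\theta)\subseteq\cC\cup\cJ'$. Hence
\[
\|X\theta\|^2\ge\|\Pi_\cC^\perp X\theta\|^2=\|\Pi_\cC^\perp X_{\cJ'}\theta_{\cJ'}\|^2\ge n\,r_{\cT,n}\|\theta_\cJ\|^2.
\]

(b) The first inequality holds because $\Pi_\cB y\in\col(X_\cB)$. For the second, write $\Pi_\cB^\perp\Pi_\cT y=X(\hat\beta^\cT(y)-\eta)$ with $\eta$ supported on $\cB$. Apply (a) with $\cJ=\cT\setminus\cB$, which has at most $d-t$ elements under either hypothesis, and use $r_{\cT,n}\ge\varrho_\cT$. \qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Write $\fN=\fN_t(\cB,m)$ and $H=H_{\bar t}$, and assume that $\fN$ is nonempty. Each $\cT\in\fN$ is determined by the symmetric difference $\cT\triangle\cB$, which has at most $2m$ elements. So $|\fN|\le(d+1)^{2m}$, which settles the case $H=\ln(ed)$.

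From now on, let $H<\ln(ed)$. In both versions $H\ge n/\bar t$, so $m\le\bar t/8$. Since $|\cB|\le t+m$, we get $t\ge7\bar t/8\ge7m$. For an integer $1\le l\le m$, put $k_l=\lfloor t/(3l)\rfloor$. As $\lfloor x\rfloor\ge2x/3$ for $x\ge2$,
\begin{equation}\label{eq:k}
k_l\ge2,\qquad\frac{\bar t}{6l}\le k_l\le\frac t{3l}.
\end{equation}
For each $\cT\in\fN$, fix $\theta^\cT$ as in \eqref{eq:neighbor} and let $z_\cT=\Pi_\cB^\perp X\theta^\cT$, so that $\|z_\cT\|^2\le m$. The idea in both versions is that combinations of these vectors stay in a small ball of $\RR^n$, while Lemma~\ref{lem:sep} keeps them apart.

\subsection{The local version}

Let $k=k_m$. Define the \emph{footprint} of a tuple $(\cT_1,\dots,\cT_k)\in\fN^k$ as $\cU=\bigcup_i\cT_i\setminus\cB$. It has at most $km\le t/3$ elements, so $|\cB\cup\cU|\le2t-1$. Given $\cU$, each $\cT_i\triangle\cB$ is a subset of $\cB\cup\cU$ with at most $2m$ elements. Hence at most $(2t)^{2mk}$ tuples share a footprint.

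To count the footprints, we attach a point of $\RR^n$ to each of them. Fix one tuple with footprint $\cU$, and for each $j\in\cU$ fix an index $i(j)$ with $j\in\cT_{i(j)}$. Let $a_1,\dots,a_k$ be independent and uniform on $[-1,1]$, and put $\xi^\cU=\sum_ia_i\theta^{\cT_i}$. Given the other weights, the event $|\xi_j^\cU|<|\theta_j^{\cT_{i(j)}}|/t$ confines $a_{i(j)}$ to an interval of length $2/t$. It therefore has probability at most $1/t$. Since $|\cU|<t$, we can fix the weights so that none of these events occurs. By \eqref{eq:neighbor},
\begin{equation}\label{eq:generic}
n\,r_{\cT_{i(j)},n}\,(\xi_j^\cU)^2\ge t^{-2}\qquad\text{for all }j\in\cU.
\end{equation}
Set $p_\cU=\Pi_\cB^\perp X\xi^\cU=\sum_ia_iz_{\cT_i}$. Then $\|p_\cU\|\le k\sqrt m\le t/3$.

Let $\cU\ne\cU'$ be footprints. After exchanging them if necessary, there is $j\in\cU\setminus\cU'$. We have $p_\cU-p_{\cU'}=X\theta$, where $\theta=\xi^\cU-\xi^{\cU'}-\eta$ and $\eta$ is supported on $\cB$. Since $j\notin\cB\cup\cU'$, we have $\theta_j=\xi_j^\cU$. Also, $\theta$ is supported on $\cB\cup\cU\cup\cU'$, so it has at most $m+2t/3\le t$ nonzero entries outside $\cT_{i(j)}$. Lemma~\ref{lem:sep}(a), applied to $\cT_{i(j)}$ with $\cJ=\{j\}$, and \eqref{eq:generic} give
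\[
\|p_\cU-p_{\cU'}\|\ge1/t.
\]
By (G3), there are at most $(1+2t^2/3)^n\le t^{2n}$ footprints. Thus $|\fN|^k\le(2t)^{2mk}\,t^{2n}$, and \eqref{eq:k} yields
\[
\ln|\fN|\le2m\ln(2t)+\frac{12mn}{\bar t}\ln t\le14\,mH.
\]

\subsection{The uniform version}

Here $\ln(en)+n/\bar t<\ln(ed)$, so $d>en>2t$. We first note that
\begin{equation}\label{eq:re}
\|X\theta\|^2\ge n\,r^*_{t,n}\|\theta_\cJ\|^2\qquad\text{if }|\supp(\theta)|\le2t,\ \ \cJ\subseteq\supp(\theta),\ \ |\cJ|\le t.
\end{equation}
Indeed, some set of size $t$ contains $\cJ$ and misses at most $t$ elements of $\supp(\theta)$, and Lemma~\ref{lem:sep}(a) applies to that set.

For $\cI\subseteq[d]$, let
\[
\fF(\cI)\coloneqq\{\cT\in\fN\colon\cI\subseteq\cT,\ (\cT\setminus\cI)\cap\cB=\emptyset\}.
\]
For real $x\in[0,m]$, let $F(x)$ be the maximum of $|\fF(\cI)|$ over all $\cI$ with $t-x\le|\cI|\le t$. The function $F$ is non-decreasing, and $F(x)=1$ for $x<1$. Every $\cT\in\fN$ belongs to $\fF(\cT\cap\cB)$, and $\cT\cap\cB$ takes at most $(|\cB|+1)^m$ values. Therefore
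\begin{equation}\label{eq:reduce}
|\fN|\le(2t)^mF(m).
\end{equation}

We derive a recursion for $F$. Fix $\cI$ of size $t-l$, where $1\le l\le m$, such that $\fF(\cI)$ is nonempty, and let $k=k_l$. Draw $\cT_1,\dots,\cT_{2k}$ uniformly from $\fF(\cI)$ and $\epsilon_1,\dots,\epsilon_{2k}$ uniformly from $\{-1,1\}$, all independently. Define
\[
V=\sum_{i\le k}\epsilon_iz_{\cT_i},\qquad V'=\sum_{i>k}\epsilon_iz_{\cT_i},\qquad E=\big\{\|V-V'\|^2\le kl/4\big\}.
\]
We bound the probability of $E$ from both sides.

\emph{Lower bound.} Since $\mathbb E\|V\|^2\le km$, the vector $V$ lies in the centered ball of radius $\sqrt{2km}$ with probability at least $1/2$. By (G3), this ball can be partitioned into at most $(1+8\sqrt{2m/l})^n\le(169m/l)^{n/2}$ cells of diameter at most $\sqrt{kl}/2$. The vectors $V$ and $V'$ are independent and identically distributed, and $E$ occurs if they fall in the same cell. By the Cauchy--Schwarz inequality,
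\begin{equation}\label{eq:Elow}
\Pr(E)\ge\tfrac14(169m/l)^{-n/2}.
\end{equation}

\emph{Upper bound.} Call $\cT_i\setminus\cI$ the $i$th \emph{petal}. It has $l$ elements and is disjoint from $\cB\cup\cI$. Let $\cJ$ be the set of indices that lie in exactly one of the $2k$ petals. We can write $V-V'=X\theta$, where $\theta$ is supported on the union of $\cB\cup\cI$ and the petals. This union has at most $t+m+2kl\le2t$ elements. By \eqref{eq:neighbor}, $n\,r^*_{t,n}\theta_j^2\ge1$ for every $j\in\cJ$. Since $|\cJ|\le2kl\le t$, inequality \eqref{eq:re} gives $\|V-V'\|^2\ge|\cJ|$. On $E$, the union of the petals therefore has at most
\[
|\cJ|+\frac{2kl-|\cJ|}2\le\frac{9kl}8
\]
elements.

Call step $i$ \emph{stale} if the $i$th petal has at most $3l/4$ elements outside the earlier petals. On $E$, at most $3k/2$ steps are not stale, so at least $k/2$ are stale. Given the past, the intersection $\mathcal O$ of the $i$th petal with the union of the earlier ones takes at most $(2kl+1)^l\le t^l$ values. If the step is stale, then $\cT_i\in\fF(\cI\cup\mathcal O)$ and $|\cI\cup\mathcal O|\ge t-3l/4$. So each step is stale with conditional probability at most
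\[
q\coloneqq t^lF(3l/4)/|\fF(\cI)|.
\]
A union bound over the positions of $\lceil k/2\rceil$ stale steps gives
\begin{equation}\label{eq:Eup}
\Pr(E)\le4^kq^{k/2},
\end{equation}
which also holds trivially if $q>1$.

Comparing \eqref{eq:Elow} with \eqref{eq:Eup} and using $k\ge2$, we obtain $1/q\le64\,(169m/l)^{n/k}$. By \eqref{eq:k}, it follows that
\[
\ln|\fF(\cI)|\le\ln F(3l/4)+\psi(l),\qquad\psi(x)\coloneqq x\ln(64t)+\frac{6nx}{\bar t}\ln\frac{169m}x.
\]
The function $\psi$ is positive and increasing on $(0,m]$. Hence $\ln F(x)\le\ln F(3x/4)+\psi(x)$ on this interval. We iterate, using $\sum_{i\ge0}(3/4)^i=4$ and $\sum_{i\ge0}i(3/4)^i=12$:
\[
\ln F(m)\le\sum_{i\ge0}\psi\big((3/4)^im\big)=4m\ln(64t)+\frac{6nm}{\bar t}\Big(4\ln169+12\ln\frac43\Big).
\]
The last bracket is less than $24$. Together with \eqref{eq:reduce}, this gives
\[
\ln|\fN|\le18\,m\ln(et)+144\,mn/\bar t\le150\,mH.
\]
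This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:overfit}}\label{app:overfit}

Let $\nu=n-t$ and $\kappa^2=KH_t/\nu$. For $|\cT|=t$, define two subsets of $\RR^n$:
\[
A_\cT=\{y\colon g_\cT(y)>\kappa R_\cT(y),\ R_\cT(y)^2\le\nu/16\},\qquad
A'_\cT=\{y\colon g_\cT(y)>\kappa R_\cT(y)/2\}.
\]
It suffices to bound $\sum_\cT\Pr\{Y\in A_\cT\}$. We show that no point lies in many of the sets $A'_\cT$, and that each $A'_\cT$ is much more likely than $A_\cT$.

\emph{Overlap.} Fix $y$, and suppose that the list $\{\cT\colon y\in A'_\cT\}$ is nonempty. Let $\cB$ be a member with the smallest residual. For any member $\cT$, put $\theta^\cT=\hat\beta^\cT(y)/g_\cT(y)$. By Lemma~\ref{lem:sep}(b) and the triangle inequality,
\[
|\cT\setminus\cB|\le\|\Pi_\cB^\perp X\theta^\cT\|^2\le\frac{(R_\cT(y)+R_\cB(y))^2}{g_\cT(y)^2}<\frac{16}{\kappa^2}.
\]
If $16/\kappa^2\le1$, the list consists of $\cB$ alone. Otherwise it is contained in $\fN_t(\cB,m)$, where
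\[
m=\lceil16/\kappa^2\rceil\le\frac{32\nu}{KH_t}\le\frac n{8H_t}.
\]
By Lemma~\ref{lem:count}, the list has at most $e^{4800\nu/K}\le e^{\nu/32}$ members in either case. Since $y$ was arbitrary,
\begin{equation}\label{eq:list}
\sum_\cT\Pr\{Y\in A'_\cT\}\le e^{\nu/32}.
\end{equation}

\emph{Dilation.} Let $Q$ be the orthogonal projector onto a subspace of dimension $\nu-1$ that is orthogonal to both $\col(X_\cT)$ and $\mu$. The linear map $\phi(y)=y+Qy$ has determinant $2^{\nu-1}$. It preserves $g_\cT$ and at most doubles $R_\cT$, so $\phi(A_\cT)\subseteq A'_\cT$. For $y\in A_\cT$,
\[
\|\phi(y)-\mu\|^2=\|y-\mu\|^2+3\|Qy\|^2\le\|y-\mu\|^2+3\nu/16.
\]
A change of variables in the Gaussian integral gives
\[
\Pr\{Y\in A'_\cT\}\ge2^{\nu-1}e^{-3\nu/32}\,\Pr\{Y\in A_\cT\}.
\]
Summing over $\cT$ and using \eqref{eq:list}, we get $\sum_\cT\Pr\{Y\in A_\cT\}\le2e^{-(\ln2-1/8)\nu}\le2e^{-\nu/2}$. \qed

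\section{Proofs of Theorems~\ref{thm:known} and~\ref{thm:unknown}}\label{app:main}

\subsection{Two bounds used in both proofs}

The first bound concerns the true support. The variance of $\hat\beta_j^\cS$ is $\|\Pi_{\cS\setminus\{j\}}^\perp X_{\{j\}}\|^{-2}$, which is at most $1/(n\varrho_\cS)$ by Lemma~\ref{lem:sep}(a). So the $s$ variables $\sqrt{n\varrho_\cS}\,(\hat\beta_j^\cS-\beta_j)$ are centered Gaussian with variance at most one. If none exceeds $\sqrt\Lambda/2$ in absolute value, then $g_\cS\ge\sqrt\Lambda/2$. In both theorems $\ln s\le H_s\le\Lambda/c$. Since $R_\cS^2\sim\chi^2_{n-s}$, (G1) gives
\begin{equation}\label{eq:true}
\Pr\{g_\cS^2<\Lambda/4\}\le se^{-\Lambda/8}\le e^{-\Lambda/10},\qquad\Pr\{R_\cS^2>4(n-s)\}\le e^{-(n-s)/2}.
\end{equation}

The second bound concerns the competitors. Call $\cT\ne\cS$ \emph{comparable} if its size $t$ satisfies either $t=s$, or $1\le t<n$ and $\max\{s,t\}\le d/2$. For such $\cT$, Lemma~\ref{lem:sep}(b) applies to the larger of the two sets and gives
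\begin{equation}\label{eq:pair}
\|\Pi_\cT Y-\Pi_\cS Y\|^2\ge\max\{|\cT\setminus\cS|,|\cS\setminus\cT|\}\cdot\min\{g_\cS^2,g_\cT^2\}.
\end{equation}

\begin{lemma}\label{lem:competitor}
For every $x\ge0$, with probability at least $1-e^{-x/32}$ there is no comparable $\cT$ such that
\[
R_\cT^2\le R_\cS^2\le4n,\qquad\min\{g_\cS^2,g_\cT^2\}\ge\frac K{16}H_{\max\{s,|\cT|\}},\qquad\|\Pi_\cT Y-\Pi_\cS Y\|^2\ge x.
\]
\end{lemma}

\begin{proof}
Let $b_\cT=\|(\Pi_{\cS\cup\cT}-\Pi_\cS)Y\|=\|(\Pi_{\cS\cup\cT}-\Pi_\cS)W\|$. Then $b_\cT\le R_\cS$, and $b_\cT^2$ is chi-square with at most $|\cT\setminus\cS|$ degrees of freedom.

Suppose that $\cT$ has the three properties. Put $t=|\cT|$, $H=H_{\max\{s,t\}}$ and $a^2=KH/16$. Since $R_\cT\le R_\cS$,
\[
\|(\Pi_{\cS\cup\cT}-\Pi_\cT)Y\|^2=R_\cT^2-\|\Pi^\perp_{\cS\cup\cT}Y\|^2\le b_\cT^2.
\]
Hence $\|\Pi_\cT Y-\Pi_\cS Y\|^2\le4b_\cT^2$. Let $m=\lceil4b_\cT^2/a^2\rceil$. By \eqref{eq:pair},
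\[
1\le\max\{|\cT\setminus\cS|,|\cS\setminus\cT|\}\le4b_\cT^2/a^2\le m.
\]
The vector $\hat\beta^\cT/a$ satisfies \eqref{eq:neighbor} with $\cB=\cS$, so $\cT\in\fN_t(\cS,m)$. Moreover,
\[
m\le\frac{8b_\cT^2}{a^2}\le\frac{512\,n}{KH}\le\frac n{8H},\qquad
b_\cT^2\ge\max\Big\{\frac{ma^2}8,\frac x4\Big\}\ge\frac{KmH}{256}+\frac x8.
\]

We now take a union bound over the deterministic families $\fN_t(\cS,m)$ with $m\le n/(8H)$. By Lemma~\ref{lem:count} and (G1), the probability that some member of $\fN_t(\cS,m)$ has $b_\cT^2\ge KmH/256+x/8$ is at most
\[
e^{150mH}\cdot2^{m/2}\cdot e^{-KmH/1024-x/32}\le e^{-40m-x/32}.
\]
The family is empty unless $|t-s|\le m$. The claim follows because $\sum_{m\ge1}(2m+1)e^{-40m}\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

Let $\nu=n-s$ and $\kappa^2=KH_s/\nu$. By assumption, $\Lambda\ge17KH_s$.

\emph{Case $\Lambda\ge100\nu$.} Any $\cT$ of size $s$ with $g_\cT>2R_\cT$ is the unique best subset of that size. Indeed, for every other $\cC$ of size $s$, Lemma~\ref{lem:sep}(b) gives
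\[
R_\cC\ge\|\Pi_\cT Y-\Pi_\cC Y\|-R_\cT\ge g_\cT-R_\cT>R_\cT.
\]
By (G1), $\Pr\{R_\cS\ge\sqrt\Lambda/4\}\le e^{-\Lambda/100}$. Together with \eqref{eq:true}, this shows that $g_\cS>2R_\cS$ with probability at least $1-2e^{-\Lambda/100}$. On this event $\cS$ is the unique best subset. If $\kappa\le2$, it is $0$-certified and hence selected. If $\kappa>2$, every $0$-certified subset of size $s$ has $g_\cT>2R_\cT$ and so equals $\cS$. Then $\widetilde\cS_{n,s}=\cS$ whether or not such a subset exists.

\emph{Case $\Lambda<100\nu$.} Exclude the two events in \eqref{eq:true}, the event in Lemma~\ref{lem:overfit} with $t=s$, and the exceptional event in Lemma~\ref{lem:competitor} with $x=\Lambda/4$. Their total probability is at most
\[
e^{-\Lambda/10}+3e^{-\nu/2}+e^{-\Lambda/128}\le5e^{-\Lambda/200}.
\]
On the remaining event, $g_\cS^2\ge\Lambda/4>4KH_s\ge\kappa^2R_\cS^2$, so $\cS$ is $0$-certified. Let $\cT\ne\cS$ be $0$-certified and of size $s$. Then $R_\cT^2>\nu/16$, and hence $g_\cT^2>KH_s/16$. Lemma~\ref{lem:sep}(b) gives $\|\Pi_\cT Y-\Pi_\cS Y\|^2\ge g_\cS^2\ge\Lambda/4$. Lemma~\ref{lem:competitor} now forces $R_\cT>R_\cS$, so $\widetilde\cS_{n,s}=\cS$.

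In both cases the error probability is at most $5e^{-\Lambda/200}$. This is at most $e^{-\Lambda/250}$ because $\Lambda\ge17K$. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

Let $L=\ln(10/\delta)$, so that $n-s\ge2L$ and $\Lambda\ge17K(H_s+L)$. The size $s$ is among those searched, and every other subset of a searched size is comparable. Exclude the two events in \eqref{eq:true}, the events in Lemma~\ref{lem:overfit} for all searched sizes, and the exceptional event in Lemma~\ref{lem:competitor} with $x=KL/16$. Their total probability is at most
\[
2e^{-L}+\sum_{\nu\ge2L}2e^{-\nu/2}+e^{-L}\le9e^{-L}\le\delta.
\]
On the remaining event,
\[
g_\cS^2\ge\Lambda/4>4K(H_s+L)\ge K(H_s+L)\frac{R_\cS^2}{n-s},
\]
so $\cS$ is $L$-certified. Let $\cT\ne\cS$ be $L$-certified and of a searched size $t$. It is also $0$-certified, so $R_\cT^2>(n-t)/16$ and $g_\cT^2>K(H_t+L)/16$. Since $H_t$ is non-increasing in $t$,
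\[
\min\{g_\cS^2,g_\cT^2\}\ge\frac K{16}\big(H_{\max\{s,t\}}+L\big).
\]
By \eqref{eq:pair}, $\|\Pi_\cT Y-\Pi_\cS Y\|^2\ge KL/16$. Lemma~\ref{lem:competitor} forces $R_\cT>R_\cS$, so $\widetilde\cS_n^{\,\delta}=\cS$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two observations. First, if $\|X\theta\|^2\ge\gamma\|\theta\|^2$ for all $2s$-sparse $\theta$, then $n\,r^*_{s,n}\ge\gamma$ by \eqref{eq:r}. Second, suppose that every set of at most $2s$ columns of a matrix is linearly independent. Then the matrix satisfies this inequality with $\gamma=1$ after multiplication by a large enough scalar. Below, $e_1,\dots,e_n$ is the standard basis of $\RR^n$.

(a) Let $d'=\min\{d,\max\{2s,\lfloor e^{c_0n/s}\rfloor\}\}$ for a small universal constant $c_0>0$. Note that $n-2s\ge\max\{2s,n/2\}$. There is an $(n-2s)\times d'$ matrix $X_1$ such that
\[
\tfrac12\|\theta\|^2\le\|X_1\theta\|^2\le\tfrac32\|\theta\|^2\qquad\text{for all $2s$-sparse }\theta.
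\]
If $d'=2s$ we take orthonormal columns, and otherwise we use (G5). Let $X_2$ be a $2s\times(d-d')$ Vandermonde matrix with distinct nodes, scaled as above. The block-diagonal design with blocks $X_1$ and $X_2$ has $n\,r^*_{s,n}\ge1/2$.

Let $N=d'-s+1\ge\max\{2,d'/2\}$ and $b^2=(\ln N)/6$. For $j=s,\dots,d'$, let $\beta^{(j)}$ equal $b$ on $[s-1]\cup\{j\}$ and zero elsewhere. The corresponding means are at squared distance at most $3b^2$ from each other. By (G6), every selector errs with probability at least $1/4$ at one of them. Finally,
\[
n\,r^*_{s,n}\,b^2\ge\frac{\ln N}{12}\ge\frac{\ln d'}{24}\gtrsim H_s^{\rm unif}.
\]

For (b) and (c), let $N_0=\max\{2,\lfloor e^{(n-s)/16}\rfloor\}$, so that $\ln N_0\gtrsim n$. By (G7), there are unit vectors $w_1,\dots,w_{N_0}$ orthogonal to $e_1,\dots,e_s$ with $|w_i^Tw_j|\le1/2$ for $i\ne j$.

(b) We may assume $d-s\ge2$, since otherwise $d=2$ and the claim is vacuous for $c'\le1$. Let $N=\min\{d-s,N_0\}$, so that $\ln N\gtrsim\min\{\ln d,n\}$. Take $\cS=[s]$ with active columns $e_1,\dots,e_s$. Their orthogonal complement has dimension at least $2s$. Inside it, perturb $w_1,\dots,w_N$ slightly and add further unit vectors, to obtain $d-s$ unit vectors of which any $2s$ or fewer are linearly independent. We keep the names $w_j$, and we take the perturbation small enough that $\|w_i-w_j\|\ge1/2$ for $i<j\le N$. The inactive columns are large multiples of these vectors. Then $n\,r_{\cS,n}=n\,r^*_{s,n}=1$.

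Let $i\in\cS$ satisfy $|\beta_i|=\betamin$. Exchanging $e_i$ for the column along $w_j$ changes the residual sum of squares by $(\beta_i+W_i)^2-(w_j^TW)^2$. By (G1) and (G2), with probability at least $1-2e^{-2}>1/2$,
\[
|W_i|\le2\qquad\text{and}\qquad\max_{j\le N}w_j^TW\ge c_1\sqrt{\ln N}-2.
\]
On this event some exchange strictly improves the fit, provided that $\betamin+4<c_1\sqrt{\ln N}$. The latter holds for small enough $c'$, because
\[
(\betamin+4)^2\le2\betamin^2+32\le2c'\min\{\ln d,n\}.
\]

(c) Let $N=\min\{d-s+1,N_0\}\ge2$ and $b^2=(\ln N)/6$. Take the columns $e_1,\dots,e_{s-1}$ and the unperturbed $w_1,\dots,w_N$, and let any remaining columns be zero. Consider the $N$ means
\[
b\sqrt s\,(e_1+\dots+e_{s-1})+b\,w_j,\qquad j\le N.
\]
A competitor that omits one of $e_1,\dots,e_{s-1}$ has $\|\Pi_\cC^\perp X\beta\|^2\ge sb^2$. Any other competitor has $|\cS\setminus\cC|=1$ and $\|\Pi_\cC^\perp X\beta\|^2\ge3b^2/4$. So the minimum in (c) is at least $3b^2/4\gtrsim\min\{\ln d,n\}$. The means are at squared distance at most $3b^2$ from each other, and (G6) completes the proof. \qed

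\section{Auxiliary bounds}\label{app:aux}

The following facts are standard. Fact (G5) follows from \citet[Theorem 5.2]{baraniuk}. For the others, see \citet[Chapters 2, 5, 6 and 15]{book}.

\begin{itemize}
\item[(G1)] For $x\ge0$ and $Z\sim\mathcal N(0,1)$, we have $\Pr\{|Z|>x\}\le e^{-x^2/2}$. If $V$ is chi-square with at most $k$ degrees of freedom, then $\Pr\{\sqrt V\ge\sqrt k+x\}\le e^{-x^2/2}$ and $\Pr\{V\ge x\}\le2^{k/2}e^{-x/4}$.

\item[(G2)] There is a universal $c_1>0$ such that, for unit vectors $w_1,\dots,w_N$ at mutual distance at least $1/2$ and $W\sim\mathcal N(0,I_n)$,
\[
\Pr\Big\{\max_jw_j^TW<c_1\sqrt{\ln N}-x\Big\}\le e^{-x^2/2}\qquad\text{for all }x\ge0.
\]
This combines Sudakov minoration with Gaussian concentration.

\item[(G3)] A ball of radius $R$ in $\RR^n$ contains at most $(1+2R/\varepsilon)^n$ points at mutual distance at least $\varepsilon$. It can be covered by at most that many balls of radius $\varepsilon$.

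\item[(G4)] If $G$ is a $k\times s$ standard Gaussian matrix with $k\ge s$, its smallest singular value satisfies $\Pr\{\sigma_{\min}(G)<\sqrt k-\sqrt s-x\}\le e^{-x^2/2}$ for $x\ge0$.

\item[(G5)] There is a universal $C$ such that, if $d'>2s$ and $k\ge Cs\ln d'$, some $k\times d'$ matrix $M$ satisfies $\frac12\|\theta\|^2\le\|M\theta\|^2\le\frac32\|\theta\|^2$ for all $2s$-sparse $\theta$.

\item[(G6)] If $N\ge2$ and $\|\mu_i-\mu_j\|^2\le\frac12\ln N$ for all $i,j\le N$, every test among the laws $\mathcal N(\mu_j,I_n)$ has maximal error probability at least $1/4$. This follows from Fano's inequality for $N\ge4$ and from Pinsker's inequality for $N\in\{2,3\}$.

\item[(G7)] The space $\RR^k$ contains $\lfloor e^{k/16}\rfloor$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. Indeed, by Hoeffding's inequality, a pair of independent normalized sign vectors violates this bound with probability at most $2e^{-k/8}$, and a union bound applies.
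\end{itemize}

\end{appendices}
\end{document}
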